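# Three Observations Are Necessary and Sufficient for Greedy Boundary Learning in Single-Index Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-arm contextual bandits whose arms have linearly independent index directions and one unknown increasing link. Arya and Ong proposed to learn such a bandit greedily while storing only the decision boundary. Their guarantee needs a stability condition and a randomized start. We ask whether a better update rule could dispense with both, and find that the answer depends on the number of observations in each update. With one, two and three observations, the largest angle from which a rule can pull toward the optimal direction on every instance is exactly $0$, $\pi/2$ and $\pi$. No rotation-equivariant one-observation rule is even locally stable on all instances. With harmonic step sizes, every equivariant rule with one or two observations has linear regret on some instance. An explicit three-observation rule converges almost surely on every instance, from every start and without exploration. Its expected regret is $O(\log n)$ when the step-size constant is large enough.

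## 1 Introduction

A contextual bandit algorithm usually fits a reward model and then reads its decisions from the fit. In a single-index bandit, the decision can be much simpler than the model. If two arms have mean rewards $g(\beta_+^\top x)$ and $g(\beta_-^\top x)$ with $g$ increasing, the better arm is determined by the hyperplane with unit normal $v^\star\propto\beta_+-\beta_-$, whatever $g$ may be.

Arya and Ong [1] use this fact in *Natural Boundary Learning* (NBL). After a randomized phase, NBL stores one unit vector, acts greedily according to it, and rotates it after each observation. They prove logarithmic regret when a link-dependent *decision stability coefficient* $\lambda_\star$ is positive. They also exhibit links for which it is negative, so that $v^\star$ repels the iterates.

This failure might belong to their particular update, or to the idea of storing only the boundary. We therefore ask: *how many observations must a greedy learner examine together if the boundary is all it remembers?* When arms are drawn uniformly at random, one observation suffices, because the Stein contrast of [1] then has mean proportional to $v^\star$. Under greedy sampling, the answer is three.

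| Observations per update | Largest restoring angle | Some equivariant rule is locally stable on all instances | Some equivariant rule has sublinear regret on all instances |
|---|---|---|---|
| 1 | $0$ | no | no |
| 2 | $\pi/2$ | yes | no |
| 3 | $\pi$ | yes | yes |

The paper makes three contributions. First, we construct a two-observation rule whose population trajectories do not depend on the link, and a three-observation rule that is restoring on the whole sphere. Second, we prove matching impossibility results for the population dynamics. In particular, no redesign of NBL as an equivariant one-observation rule removes its stability assumption. Third, we turn the gap between two and three observations into a gap between linear and logarithmic regret. As an illustration, we find the exact arm separation above which NBL is stable for every link.

**Notation.** Norms of vectors are Euclidean, $P_v^\perp=I_d-vv^\top$, and $z_+=\max\{z,0\}$. The standard normal density and distribution function are $\phi$ and $\Phi$. The constant $C$ may change between lines.

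## 2 Setup and Related Work

In round $t$, the learner sees $X_t\in\mathbb R^d$, with $d\ge2$, selects $A_t\in\{-1,+1\}$, and receives $Y_t$.

**Assumption 1 (Contexts and rewards).** $X_t\sim N(0,I_d)$ is independent of the past. Given the past, $X_t$ and $A_t=a$, the reward is Bernoulli with mean $g(\beta_a^\top X_t)$.

**Assumption 2 (Link and indices).** The link $g:\mathbb R\to(0,1)$ is strictly increasing and continuously differentiable, and $g'$ has polynomial growth. The unit vectors $\beta_+,\beta_-$ are linearly independent.

We call $I=(g,\beta_+,\beta_-)$ an *instance*. Our positive results hold, with the same proofs, for any rewards in $[0,1]$ with these conditional means. Our negative results use only smooth links with bounded derivatives, so they hold within the model of [1].

Put $\Delta=\|\beta_+-\beta_-\|\in(0,2)$ and write
$$
\beta_\pm=\theta\pm cv^\star,\qquad c=\Delta/2,\qquad \theta\perp v^\star,\qquad \sigma=\|\theta\|=\sqrt{1-c^2}.
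$$
The regret is $R_n=\sum_{t\le n}\{\max_a g(\beta_a^\top X_t)-g(\beta_{A_t}^\top X_t)\}$.

**Definition 3 (Boundary learner).** A *$k$-observation rule* is a measurable function
$$
\psi(v;x_1,y_1,\dots,x_k,y_k)\in v^\perp,\qquad v\in\mathbb S^{d-1},
$$
whose norm is bounded by a polynomial in the $\|x_i\|$. The associated learner works in blocks of $k$ rounds. In block $j$ it plays $A=\operatorname{sgn}(v_{j-1}^\top X)$, evaluates $\psi$ at $v_{j-1}$ and the block's data to obtain $\psi_j$, and sets
$$
v_j=\frac{v_{j-1}+\eta_j\psi_j}{\|v_{j-1}+\eta_j\psi_j\|},\qquad \eta_j=\frac{\gamma}{j+t_0},\quad \gamma>0,\ t_0\ge0. \tag{1}
$$
The rule is *equivariant* if applying any orthogonal matrix $O$ to $v$ and all the $x_i$ replaces $\psi$ by $O\psi$.

NBL is the equivariant one-observation rule $\psi=AY P_v^\perp X$. Let $\mathbb E_v$ denote expectation under greedy play with direction $v$. The *population field* of a rule is $h(v)=\mathbb E_v\psi$.

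A rule is *decision stable* on an instance if, for some $\lambda_0>0$,
$$
\langle h(v),v^\star\rangle\ge\lambda_0\|v-v^\star\|^2\quad\text{for all $v$ near $v^\star$}. \tag{2}
$$
Since $h(v)\perp v$, this is the contraction inequality that [1] derives from $\lambda_\star>0$.

The *restoring radius* of a rule is the largest $\rho\in[0,\pi]$ such that, on every instance, $\langle h(v),v^\star\rangle>0$ whenever $0<\angle(v,v^\star)<\rho$.

**Related work.** The closest work is [1], from which we take the model, the spherical update and the step sizes. Other single-index bandit methods estimate index directions from accumulated data [2–5]. Among these, Kang et al. [2] combine greedy epochs with the Stein score of the selected contexts, and Arya et al. [3] weight a Stein moment by inverse propensities. The success and failure of greedy policies that fit a reward model are studied in [6, 7].

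Counting observations per evaluation comes from the multi-observation elicitation of Casalaina-Martin et al. [8]. We use two of their ideas: products of expectations can be estimated from several independent observations, and a $k$-observation expectation is a polynomial of degree at most $k$ in the data distribution. In our problem, the report $v$ also determines which data are seen. A related need for repeated samples arises in online learning with noisy inputs [9]. We know of no earlier lower bound for greedy learners that store only a boundary.

## 3 Stein Identification under Greedy Sampling

Each arm is observed on a half-space, so Gaussian integration by parts produces a surface term. A weight that vanishes on the boundary removes this term, a device from truncated score matching [10, 11]. For one observation, define
$$
S_a=Y\,\mathbf 1\{A=a\}\big(|v^\top X|\,X-av\big),\qquad a\in\{-1,+1\}.
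$$

**Proposition 4 (Half-space identities).** On every instance there are continuous, strictly positive functions $\kappa_+,\kappa_-,\ell$ on $\mathbb S^{d-1}$ such that
$$
\mathbb E_vS_a=\kappa_a(v)\,\beta_a,\qquad \mathbb E_v[AY]=\ell(v)\,\theta^\top v .
$$

The unknown multipliers $\kappa_+$ and $\kappa_-$ generally differ, so the mean of $S_+-S_-$ need not point along $v^\star$. A product of signals from different rounds has the single positive multiplier $\kappa_+\kappa_-$. Both of our rules are built on such a product.

## 4 Skew Boundary Learning (SBL)

Let superscripts index the rounds of a block, and put
$$
M=S_+^{(1)}\big(S_-^{(2)}\big)^\top,\qquad T=AYv+P_v^\perp(S_++S_-).
$$
The symmetric and skew-symmetric parts of $M$ give two equivariant rules:
$$
\psi^{\rm sym}=-P_v^\perp(M+M^\top)\,v,\qquad \psi^{\rm skew}=P_v^\perp(M-M^\top)\,T^{(3)}. \tag{3}
$$
They use two and three observations, respectively.

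> **Algorithm 1: Skew Boundary Learning.** Start from any unit vector $v_0$. For $j=1,2,\dots$:
> 1. Play $A=\operatorname{sgn}(v_{j-1}^\top X)$ for three rounds.
> 2. Compute $S_+$ from the first round, $S_-$ from the second and $T$ from the third.
> 3. Set $\psi_j=P^\perp_{v_{j-1}}\{\langle S_-,T\rangle S_+-\langle S_+,T\rangle S_-\}$ and apply (1).

**Population geometry.** Write $\tau=v^\top v^\star$ and $y=v^\top\theta$.

**Proposition 5 (Population fields).** On every instance,
$$
h^{\rm sym}(v)=2\kappa_+\kappa_-\,P_v^\perp\big(c^2v^\star v^{\star\top}-\theta\theta^\top\big)v, \tag{4}
$$
$$
\langle h^{\rm sym}(v),v^\star\rangle=2\kappa_+\kappa_-\,\tau\,\{c^2(1-\tau^2)+y^2\}. \tag{5}
$$
Moreover, there is $\lambda>0$ such that
$$
\langle h^{\rm skew}(v),v^\star\rangle\ge\lambda(1-\tau^2)\qquad\text{for all }v\in\mathbb S^{d-1}. \tag{6}
$$

Both rules are therefore decision stable on every instance. Equation (4) is a positive multiple of Oja's eigenvector flow [12]. The link changes the speed along its trajectories and leaves their paths unchanged. However, this flow is attracted to $-v^\star$ as well as $v^\star$, and $-v^\star$ selects the worse arm at almost every context. The skew rule turns $-v^\star$ into a repeller.

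## 5 Elicitation with Few Observations

A restoring rule acts as an identification function for $v^\star$: its mean indicates how to improve the current report. We now examine what such a mean can express when $k\le2$.

### 5.1 Expansion around a constant link

Write $g=(1+\varepsilon u)/2$ and $\xi_i=2Y_i-1$. Let $\mathbb E_0$ denote expectation when the rewards are fair coins independent of the contexts. The likelihood ratio of a block is
$$
L=\prod_{i\le k}\{1+\varepsilon\xi_i\,u(\beta_{A_i}^\top X_i)\}. \tag{7}
$$
For $k\le2$, expanding $h=\mathbb E_0[\psi L]$ gives
$$
h(v)=h^{(0)}(v)+\varepsilon\,\mathbb E\big[u(\beta_A^\top X)\chi(v,X)\big]+\varepsilon^2h^{(2)}(v). \tag{8}
$$
Here $h^{(0)}=\mathbb E_0\psi$ and $\chi(v,x)=\sum_i\mathbb E_0[\xi_i\psi\mid X_i=x]$ depend only on the rule. The last coefficient is zero if $k=1$, and otherwise
$$
h^{(2)}(v)=\mathbb E_0\big[\psi\,\xi_1\xi_2\,u(\beta_{A_1}^\top X_1)\,u(\beta_{A_2}^\top X_2)\big].
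$$

Let $\tilde u(z)=-u(-z)$, which is again increasing. There is a separate obstruction for each nonconstant term of (8).

*The linear term produces drift when the arms coincide.* As both indices approach a unit vector $e$, its coefficient tends to
$$
H_{u,e}(v)=\mathbb E[u(e^\top X)\chi(v,X)],\qquad H_{\tilde u,-e}=-H_{u,e}. \tag{9}
$$
This limit ignores $v^\star$, and its sign can be reversed without changing $v^\star$. It vanishes for all $u$ and $e$ only if $\chi=0$.

*The quadratic term cannot tell which arm is better.* The *mirror* of $(u,\beta_+,\beta_-)$ is $(\tilde u,-\beta_+,-\beta_-)$. Mirroring replaces each mean reward $m$ by $1-m$. It reverses $v^\star$ and leaves $h^{(2)}$ unchanged.

### 5.2 Limits on decision stability

**Theorem 6 (Restoring radii).** The largest restoring radius of a $k$-observation rule is $0$ for $k=1$, $\pi/2$ for $k=2$, and $\pi$ for $k\ge3$. Every two-observation rule of positive radius has the same population field on an instance and on its mirror.

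Theorem 6 assumes neither equivariance nor continuity in $v$. Its last assertion shows that the spurious attractor of $\psi^{\rm sym}$ is unavoidable.

A radius of zero would still allow stability on neighborhoods that shrink from one instance to another. For equivariant rules, this is impossible too.

**Theorem 7 (A stability assumption is unavoidable).** No equivariant one-observation rule is decision stable on every instance.

The proof shows that the requirements imposed by nearly equal arms and by nearly opposite arms are incompatible. Both theorems are proved in Appendix B.

## 6 Regret Guarantees

A field that is not restoring might still lead to $v^\star$ by an indirect route. The noise in the updates might also distinguish an instance from its mirror when the mean cannot. The next theorem excludes both possibilities.

**Theorem 8 (Two observations do not suffice).** Fix an equivariant rule with $k\le2$, any $\gamma$ and $t_0$, and any procedure that chooses $v_0$ during a fixed number $n_0\ge0$ of initial rounds. Then there is an instance on which
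$$
\limsup_{n\to\infty}\frac{\mathbb E[R_n]}{n}>0.
$$

If $\chi\neq0$, the drift (9) traps the learner away from $v^\star$ with positive probability. If $\chi=0$, we show that the law of the iterate, after a late uniform start, stays close in total variation to a law invariant under $v\mapsto-v$.

**Theorem 9 (Three observations suffice).** On every instance, for every $v_0$, $\gamma>0$ and $t_0\ge0$, SBL satisfies
$$
v_j\to v^\star\ \text{almost surely},\qquad \mathbb E[R_n]=o(n).
$$
There is also a finite $\gamma_0$, depending on the instance and on $d$, such that for $\gamma\ge\gamma_0$,
$$
\mathbb E\|v_j-v^\star\|^2=O(1/j),\qquad \mathbb E[R_n]=O(\log n).
$$

Theorem 9 covers even the start $v_0=-v^\star$. Compared with the regret theorem of [1], it needs no stability condition, no randomized rounds and no knowledge of the horizon. Both theorems need a large enough $\gamma$ for the logarithmic rate. Our constants depend on $d$, and we do not claim the linear dependence on $d$ obtained in [1]. Appendix C contains the proofs.

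## 7 Analytical Illustrations

**Drift of NBL between identical arms.** Let $g(z)=\Phi(z-s)$, take the limit $\beta_+=\beta_-=e$, and put $r=e^\top v$. Integration by parts in $v^\perp$ gives the NBL field
$$
h(v)=\mathbb E[g'(e^\top X)\operatorname{sgn}(v^\top X)]\,P_v^\perp e
=\frac{\phi(s/\sqrt2)}{\sqrt2}\Big\{2\Phi\Big(\frac{rs}{\sqrt{4-2r^2}}\Big)-1\Big\}P_v^\perp e .
$$
For $s>0$, this field drives $v$ toward $\pm e$. For nearby distinct arms, these directions are perpendicular to $v^\star$. The learner follows the direction in which both rewards increase.

**The critical separation for NBL.** For independent $U\sim N(0,\sigma^2)$ and $Z\sim N(0,1)$, the coefficient of [1] is
$$
\lambda_\star=\Delta\mu^\star-2\phi(0)\sigma^2(m_2)_+,\qquad
\mu^\star=\mathbb E[g'(U+cZ)\mathbf 1\{Z>0\}],\qquad m_2=\mathbb Eg''(U).
$$
Their examples are unstable mainly for $\Delta\lesssim0.2$. Over all links, the unstable range is about five times larger.

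**Proposition 10 (Sharp threshold).** Let
$$
\Delta_c=2\Big(\max_t\frac{t\phi(t)}{\Phi(t)}\Big)^{1/2}\approx1.085 .
$$
Then $\lambda_\star>0$ for every $C^2$ link with polynomially bounded derivatives if and only if $\Delta\ge\Delta_c$.

The threshold corresponds to an angle of about $66^\circ$ between the two indices.

## 8 Conclusion

Greedy sampling raises the number of observations needed in a boundary update from one to three. One observation confuses the shared reward trend with the contrast between arms. Two locate the separating hyperplane but leave its orientation undetermined. A third supplies the orientation.

The lower bounds concern the learners of Definition 3. They do not cover learners with additional state, and Theorem 8 does not cover rules that change over time or exploration that grows with the horizon. Our guarantee for SBL excludes exactly opposite indices, where its field vanishes. It remains open whether Theorem 8 holds without equivariance, and how many observations are needed with more than two arms.

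---

# Appendix

## A Proofs for the population fields

### A.1 Proof of Proposition 4

The weight $w(x)=(av^\top x)_+$ is Lipschitz, with gradient $av\,\mathbf 1\{av^\top x>0\}$. Gaussian integration by parts applied to $g(\beta_a^\top x)w(x)$ gives
$$
\mathbb E_vS_a=\mathbb E\big[g(\beta_a^\top X)\{w(X)X-\nabla w(X)\}\big]=\beta_a\,\mathbb E\big[g'(\beta_a^\top X)(av^\top X)_+\big].
$$
The last expectation defines $\kappa_a(v)$. It is continuous by dominated convergence. It is positive because $g'$ is nonnegative everywhere and positive on a dense open set.

The second identity is a calculation of Plackett's type [13]. Let $\Lambda(r)=\mathbb E[g(Z)\mathbf 1\{Z'>0\}]$ for standard normals $Z,Z'$ with correlation $r$. For $|r|<1$ and $\bar r=\sqrt{1-r^2}$, we have $\Lambda(r)=\mathbb E[g(Z)\Phi(rZ/\bar r)]$. Since $\phi(z)\phi(rz/\bar r)=\phi(0)\phi(z/\bar r)$,
$$
\Lambda'(r)=\frac{\phi(0)}{\bar r^{3}}\int zg(z)\phi(z/\bar r)\,dz=\phi(0)\,\mathbb Eg'(\bar rZ)>0 .
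$$
This derivative extends continuously to $[-1,1]$. With $\tau=v^\top v^\star$ and $y=v^\top\theta$,
$$
\mathbb E_v[AY]=\Lambda(v^\top\beta_+)-\Lambda(-v^\top\beta_-)=\Lambda(c\tau+y)-\Lambda(c\tau-y)=y\int_{-1}^1\Lambda'(c\tau+ty)\,dt .
$$
The integral defines $\ell(v)$. It is continuous, and it is positive because $|c\tau|<1$. ∎

### A.2 Proof of Proposition 5

Conditioning on one round at a time gives $\mathbb E_vM=\kappa_+\kappa_-\beta_+\beta_-^\top$. Substituting $\beta_\pm=\theta\pm cv^\star$,
$$
\beta_+\beta_-^\top+\beta_-\beta_+^\top=2(\theta\theta^\top-c^2v^\star v^{\star\top}),\qquad
\beta_+\beta_-^\top-\beta_-\beta_+^\top=\Delta(v^\star\theta^\top-\theta v^{\star\top}).
$$
The first identity gives (4). Taking the inner product with $v^\star$ and using $P_v^\perp v^\star=v^\star-\tau v$ gives (5).

The second identity gives $\langle h^{\rm skew}(v),v^\star\rangle=\Delta\kappa_+\kappa_-\langle w,\mathbb E_vT\rangle$, where
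$$
w=(\theta v^{\star\top}-v^\star\theta^\top)P_v^\perp v^\star=(1-\tau^2)\theta+\tau y\,v^\star .
$$
By Proposition 4,
$$
\mathbb E_vT=\ell y\,v+(\kappa_++\kappa_-)P_v^\perp\theta+c(\kappa_+-\kappa_-)P_v^\perp v^\star .
$$
Direct computation yields
$$
w^\top v=y,\qquad w^\top P_v^\perp\theta=\sigma^2(1-\tau^2)-y^2,\qquad w^\top P_v^\perp v^\star=0 .
$$
Thus the term containing $\kappa_+-\kappa_-$ drops out, and
$$
\langle h^{\rm skew}(v),v^\star\rangle=\Delta\kappa_+\kappa_-\Big[\ell y^2+(\kappa_++\kappa_-)\{\sigma^2(1-\tau^2)-y^2\}\Big].
$$
Bessel's inequality gives $\tau^2+y^2/\sigma^2\le1$, so the expression in braces is nonnegative. Hence (6) holds with
$$
\lambda=\Delta\sigma^2\min_{v}\big[\kappa_+\kappa_-\min\{\ell,\kappa_++\kappa_-\}\big],
$$
which is positive by compactness. ∎

### A.3 Proof of Proposition 10

Let $W=U+cZ\sim N(0,1)$ and $t=cW/\sigma$. Since $Z\mid W\sim N(cW,\sigma^2)$, we have $\mu^\star=\mathbb E[g'(W)\Phi(t)]$. Integration by parts gives $\sigma^2m_2=\mathbb E[Ug'(U)]$. Using $\phi(0)\phi(z/\sigma)=\phi(z)\phi(cz/\sigma)$, we obtain
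$$
\Delta\mu^\star-2\phi(0)\sigma^2m_2=\frac2c\,\mathbb E\Big[g'(W)\{c^2\Phi(t)-t\phi(t)\}\Big]. \tag{10}
$$
The coefficient $\lambda_\star$ is the minimum of (10) and the positive number $\Delta\mu^\star$.

If $\Delta\ge\Delta_c$, the function in braces is nonnegative. It is analytic and not identically zero, so its zeros are isolated and (10) is positive.

If $\Delta<\Delta_c$, that function is negative at some value $W=s$. For $g(z)=\Phi(m(z-s))$, the derivative $g'$ concentrates at $s$ as $m\to\infty$. Thus (10) is negative for large $m$. ∎

## B Proofs for the elicitation results

Let $\mathcal U=\{z\mapsto\tanh(m(z-s)):m>0,\ s\in\mathbb R\}$. This family is closed under $u\mapsto\tilde u$. We need a version of the Cramér–Wold argument [14].

**Lemma 11 (Ridge functions determine a kernel).** Let $f$ be square integrable under $N(0,I_d)$. Suppose that $\mathbb E[u(e^\top X)f(X)]=0$ for all $u\in\mathcal U$ and all $e$ in a nonempty open subset of $\mathbb S^{d-1}$. Then $f=0$ almost everywhere.

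*Proof.* Letting $m\to\infty$ gives $\mathbb E[\operatorname{sgn}(e^\top X-s)f(X)]=0$ for every $s$. Letting $s\to\infty$ gives $\mathbb Ef(X)=0$, and hence $\mathbb E[\mathbf 1\{e^\top X>s\}f(X)]=0$ for every $s$. Therefore $\zeta\mapsto\mathbb E[\exp(i\zeta^\top X)f(X)]$ vanishes on an open cone in $\mathbb R^d$. By Cauchy–Schwarz this function extends to an entire function, so it vanishes identically. Fourier uniqueness finishes the proof. ∎

### B.1 Proof of Theorem 6

Proposition 5 supplies rules of radius $\pi/2$ and $\pi$. For $k>3$, ignore the extra observations.

For the upper bounds, take a rule with $k\le2$ and positive radius. Choose $\rho\in(0,\pi/2]$ no larger than that radius, and fix $v$. We vary the instance over
$$
g=(1+\varepsilon u)/2,\qquad \beta_\pm=\sigma e\pm cv^\star, \tag{11}
$$
where $u\in\mathcal U$, $\varepsilon\in(0,1)$, $e\perp v^\star$ is a unit vector, and $0<\angle(v,v^\star)<\rho$.

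**Step 1: The constant term vanishes.** Letting $\varepsilon\to0$ in (8) gives $\langle h^{(0)}(v),v^\star\rangle\ge0$ for all such $v^\star$. If $h^{(0)}(v)\ne0$, the choice $v^\star\propto v-\delta h^{(0)}(v)$ with small $\delta>0$ violates this. So $h^{(0)}(v)=0$.

**Step 2: The linear term vanishes.** Divide (8) by $\varepsilon$, let $\varepsilon\to0$, and then let $c\to0$. This gives $\langle H_{u,e}(v),v^\star\rangle\ge0$. The pair $(\tilde u,-e)$ is admissible with the same $v^\star$, so (9) forces
$$
\langle H_{u,e}(v),v^\star\rangle=0 .
$$

Now fix $e$ with $0<|e^\top v|<\sin\rho$. The admissible vectors $v^\star$ form a relatively open subset of the unit sphere of $e^\perp$. This subset contains $P_e^\perp v/\|P_e^\perp v\|$, so it spans $e^\perp$. Thus $H_{u,e}(v)$ is parallel to $e$. It is also orthogonal to $v$, and $e^\top v\ne0$, so it is zero. Lemma 11, applied to each coordinate, gives $\chi(v,\cdot)=0$.

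**Step 3: Conclusion.** The expansion (8) applies to an arbitrary instance with $\varepsilon=1$ and $u=2g-1$. Hence $h=h^{(2)}$ on every instance. If $k=1$, then $h\equiv0$, contradicting the positive radius.

If $k=2$, an instance and its mirror have the same field. At any $v\perp v^\star$, that field cannot have positive inner product with both $v^\star$ and $-v^\star$. The radius is therefore at most $\pi/2$. ∎

### B.2 Proof of Theorem 7

Suppose that an equivariant one-observation rule is decision stable on every instance. The vector $h^{(0)}(v)\in v^\perp$ is fixed by every orthogonal map fixing $v$, so it is zero.

Let $e_1,e_2$ be coordinate vectors and $w(\omega)=e_1\cos\omega+e_2\sin\omega$. Let $\nu$ be the signed measure with density $e_2^\top\chi(e_1,x)\mathbf 1\{x_1>0\}$ with respect to $N(0,I_d)$. All its absolute moments are finite.

**Step 1: Stability gives positive functionals.** Let $g=(1+u)/2$ be a smooth link with bounded derivatives, and let $0<|\omega|<\pi/2$. Consider
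$$
\beta_+=w(\omega+\alpha),\qquad \beta_-=w(\pi-\omega+\alpha),\qquad v^\star=w(\alpha).
$$
As $\alpha$ varies, these are rotations of a single instance. By equivariance, (2) and (8), for small $|\alpha|$,
$$
\langle h(e_1),v^\star\rangle=\sin\alpha\,\{F(\omega+\alpha)-G(\omega-\alpha)\}\ge\lambda_0\|e_1-w(\alpha)\|^2 .
$$
Here
$$
F(\omega)=\int u(w(\omega)^\top x)\,d\nu,\qquad
G(\omega)=-\mathbb E\big[u(w(\pi-\omega)^\top X)\,e_2^\top\chi(e_1,X)\,\mathbf 1\{e_1^\top X<0\}\big]
$$
are continuously differentiable. Letting $\alpha\to0$ from both sides shows that $F=G$ on $0<|\omega|<\pi/2$. Dividing by $\alpha^2$ then shows that $F'(\omega)>0$ there.

Define
$$
M_\omega(p)=\int p(w(\omega)^\top x)\;w'(\omega)^\top x\,d\nu ,
$$
so that $F'(\omega)=M_\omega(u')$. Every smooth, positive, integrable $p$ that is bounded together with its derivatives is a multiple of an admissible $u'$. Therefore
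$$
M_\omega(p)>0\quad\text{for all such $p$ and all }0<|\omega|<\pi/2. \tag{12}
$$
By approximation and dominated convergence, $M_\omega(p)\ge0$ for every $\omega\in[-\pi/2,\pi/2]$ and every continuous $p\ge0$ of at most linear growth.

**Step 2: Nearly equal arms.** For such $p$,
$$
M_{\pi/2}(p)=-\int p(x_2)x_1\,d\nu,\qquad M_{-\pi/2}\big(p(-\,\cdot)\big)=\int p(x_2)x_1\,d\nu .
$$
Both are nonnegative, so both vanish. Taking $p(z)=1$, $z_+$ and $(-z)_+$ gives
$$
\int x_1\,d\nu=\int x_1x_2\,d\nu=0 .
$$

**Step 3: Nearly opposite arms.** Since $\nu$ is carried by $\{x_1>0\}$, Step 2 gives $M_0(z_+)=\int x_1x_2\,d\nu=0$. Positivity then yields
$$
0\le M_0(\min\{1,mz_+\})\le mM_0(z_+)=0 .
$$
Letting $m\to\infty$ gives $\int x_2\,d\nu=0$. Together with $\int x_1\,d\nu=0$, this shows that $M_\omega(1)=0$ for all $\omega$. Hence every $p$ in (12) satisfies $M_\omega(p)\le\|p\|_\infty M_\omega(1)=0$, a contradiction. ∎

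## C Proofs of the regret guarantees

Densities on the sphere are taken with respect to the uniform probability measure. For smooth $\varphi$, the map $z\mapsto\varphi((v+z)/\|v+z\|)$ on $v^\perp$ has uniformly bounded second derivatives. Hence
$$
\big|\mathbb E[\varphi(v_j)\mid v_{j-1}=v]-\varphi(v)-\eta_j\langle\nabla\varphi(v),h(v)\rangle\big|\le C\eta_j^2 . \tag{13}
$$

### C.1 The effect of one update on a density

**Lemma 12 (One-step transport).** Fix an equivariant rule with $k\le2$ and an instance with $g=(1+\varepsilon u)/2$, $u\in\mathcal U$. Then $h$ and $h^{(2)}$ are smooth. If the current direction has a $C^2$ density $q$, an update with step size $\eta$ produces a density $K_\eta q$ satisfying
$$
\|K_\eta q-q+\eta\operatorname{div}(qh)\|_{L^1}\le C\eta^2\|q\|_{C^2}.
$$

*Proof.* For fixed $v$, with $\psi$ and $A_i$ computed at $v$, equivariance gives
$$
h(Ov)=O\,\mathbb E_0\Big[\psi\prod_i\{1+\varepsilon\xi_iu(\beta_{A_i}^\top OX_i)\}\Big]. \tag{14}
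$$
The right side is smooth in $O$, as is each of its coefficients in $\varepsilon$. Since $O\mapsto Ov$ is a submersion, $h$ and $h^{(2)}$ are smooth.

Now let $\mathbb P_0$ make $v$ uniform and independent of the Gaussian contexts $\mathbf X$ and the fair coins $\mathbf Y$. Let $Q=Q_\eta(v,\mathbf X,\mathbf Y)$ rotate $v$ toward $\psi$ through the angle $\arctan(\eta\|\psi\|)$, fixing $\{v,\psi\}^\perp$. The updated direction is $Qv$, and
$$
Q_\eta(Ov,O\mathbf X,\mathbf Y)=OQO^\top .
$$
Consequently, the map $\Theta(v,\mathbf X,\mathbf Y)=(Qv,Q\mathbf X,\mathbf Y)$ satisfies $Q\circ\Theta=Q$.

The map $\Theta$ also preserves $\mathbb P_0$. To see this, let $O$ be an independent Haar orthogonal matrix. Then $(Ov,O\mathbf X,\mathbf Y)$ has law $\mathbb P_0$. Its image under $\Theta$ is $(OQv,OQ\mathbf X,\mathbf Y)$, and $OQ$ is again Haar given $(v,\mathbf X,\mathbf Y)$.

Changing variables by $\Theta$ in $\mathbb E_0[\varphi(Qv)\,q(v)L]$, with $L$ from (7), gives
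$$
K_\eta q(v)=\mathbb E_0\big[q(Q^\top v)\,L(Q^\top v,Q^\top\mathbf X,\mathbf Y)\ \big|\ v\big].
$$
Rotating $v$ and $\mathbf X$ together does not change the actions. The integrand is therefore twice differentiable in $\eta$. The first two derivatives of the rotation angle are bounded by $\|\psi\|$ and $\|\psi\|^2$, so the second derivative of the integrand is at most
$$
C\|q\|_{C^2}\|\psi\|^2\Big(1+\sum_i\|X_i\|\Big)^2 .
$$
Taylor's theorem gives $K_\eta q=q+\eta q_1+O(\eta^2\|q\|_{C^2})$ uniformly, for a function $q_1$ that does not depend on $\eta$. Integrating against smooth $\varphi$ and comparing with (13) identifies $q_1=-\operatorname{div}(qh)$. ∎

### C.2 Proof of Theorem 8

**Step 1: Reduction to a late uniform start.** We will find an instance $I$ of the form (11) with $\varepsilon\le1/2$, a closed set $F\not\ni v^\star$, an integer $J$ and $p>0$ such that
$$
v_J\text{ uniform}\quad\Longrightarrow\quad\mathbb P_I(v_j\in F)\ge p\ \text{ for all }j\ge J. \tag{15}
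$$

To see that this suffices, let $N=n_0+kJ$, and let $\mu$ be the actual law of $v_J$ when all rewards are fair coins. On each rotated instance $OI$, the likelihood ratio of the first $N$ rounds is at least $2^{-N}$. So the law of $v_J$ dominates $2^{-N}\mu$.

By equivariance, $O^\top v_j$ evolves from step $J$ onward as the learner does on $I$. If $O$ is Haar and $v_J\sim\mu$ is independent of it, then $O^\top v_J$ is uniform. The expected one-round regret $r(v)$ on $I$ is continuous and positive for $v\ne v^\star$. Therefore
$$
\int\mathbb E_{OI}[R_n]\,dO\ge2^{-N}p\,(n-N)\min_Fr .
$$
Since $0\le R_n/n\le1$, the reverse Fatou lemma gives an $O$ with $\limsup_n\mathbb E_{OI}[R_n]/n>0$.

It remains to prove (15). As in B.2, equivariance gives $h^{(0)}=0$. It also shows that $\chi(v,\cdot)$ vanishes almost everywhere either for all $v$ or for none.

**Step 2: A nonzero linear term creates a trap.** Suppose $\chi\ne0$. We have $H_{u,Oe}(Ov)=OH_{u,e}(v)$, and $H_{u,e}(v)$ is continuous in $e$. Hence
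$$
e^\top H_{u,e}(v)=f_u(e^\top v)
$$
for a continuous function $f_u$ on $[-1,1]$.

The vector $H_{u,e}(v)$ is fixed by all orthogonal maps fixing $v$ and $e$, so it lies in their span. It is orthogonal to $v$, and therefore vanishes whenever it is also orthogonal to $e$. Lemma 11 now gives $u\in\mathcal U$ and $0<|s|<1$ with $f_u(s)\neq0$.

Fix $e$ and put $w=\operatorname{sgn}(s)e$. Keeping $w$ fixed, replace $(u,e)$ by $(\tilde u,-e)$ if necessary. By (9) and continuity, there are $0<s_1<s_2<1$ and $b>0$ such that
$$
w^\top H_{u,e}(v)\ge b\qquad\text{whenever } s_1\le w^\top v\le s_2 .
$$
Take the instance (11) with any $v^\star\perp e$. Since $u$ is Lipschitz and $\|\beta_\pm-e\|\le\Delta$, equation (8) gives
$$
\sup_v\|h(v)-\varepsilon H_{u,e}(v)\|\le C(\varepsilon\Delta+\varepsilon^2).
$$
Choose $\varepsilon\le1/2$ and $\Delta$ so small that $w^\top h(v)\ge0$ on the band $s_1\le w^\top v\le s_2$.

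Let $\varphi(v)=\zeta(w^\top v)$, where $\zeta$ is smooth and nondecreasing, equals $0$ below $s_1$, and equals $1$ above $s_2$. Then $\langle\nabla\varphi,h\rangle\ge0$ everywhere. For uniform $v_J$, (13) gives
$$
\mathbb P(w^\top v_j\ge s_1)\ge\mathbb E\varphi(v_j)\ge\int\varphi-C\sum_{i>J}\eta_i^2 .
$$
For large $J$, this proves (15) with $F=\{v:w^\top v\ge s_1\}$. This set excludes $v^\star$ because $w^\top v^\star=0$.

**Step 3: Without a linear term, the orientation is not learned.** Suppose $\chi=0$. Take $u=\tanh$ and any admissible indices. Then $h=\varepsilon^2h^{(2)}$, where $h^{(2)}$ does not depend on $\varepsilon$. Since $u$ is odd, (14) with $O=-I_d$ gives
$$
h^{(2)}(-v)=-h^{(2)}(v).
$$

We compare the learner with the flow $\Psi_s$ of $h^{(2)}$. The comparison is an analogue for densities of the shadowing arguments in [15]. The flow carries the uniform law to the density
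$$
q_s(v)=\exp\Big\{-\int_0^s(\operatorname{div}h^{(2)})(\Psi_{-t}v)\,dt\Big\},\qquad \partial_sq_s=-\operatorname{div}(q_sh^{(2)}).
$$
The flow commutes with $v\mapsto-v$, so $q_s$ gives mass $1/2$ to $F=\{v:v^\top v^\star\le0\}$.

Grönwall's inequality, applied to the first two spatial derivatives of the flow, bounds $\|q_s\|_{C^2}$ exponentially in $s$. Applying the transport equation twice bounds $\partial_s^2q_s$ by $C\|q_s\|_{C^2}$. Thus
$$
\|q_s\|_{C^2}+\|\partial_s^2q_s\|_\infty\le C\exp(as),
$$
where $a$ does not depend on $\varepsilon$. Choose $\varepsilon\le1/2$ with $a\gamma\varepsilon^2\le1/2$, and put
$$
s_j=\varepsilon^2\sum_{i=J+1}^j\eta_i\le\gamma\varepsilon^2\log(j/J).
$$
Lemma 12 and Taylor's theorem in $s$ give
$$
\|K_{\eta_j}q_{s_{j-1}}-q_{s_j}\|_{L^1}\le C\eta_j^2\exp(as_j)\le Cj^{-2}(j/J)^{1/2}.
$$

Markov kernels contract total variation, so these errors add. For uniform $v_J$, the law of $v_j$ is therefore within
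$$
C\sum_{i>J}i^{-2}(i/J)^{1/2}\le 2C/J
$$
of $q_{s_j}$, for all $j\ge J$. For large $J$, this proves (15) with $p=1/4$. ∎

### C.3 Proof of Theorem 9

Let $\mathcal F_j$ be the history after $j$ blocks, let $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal F_{j-1}]$, and put $\tau_j=v_j^\top v^\star$. All conditional moments of $\|\psi_j\|$ are bounded uniformly in $j$.

We can write $\psi^{\rm skew}=Y_1Y_2Y_3\,\Gamma(v,X_1,X_2,X_3)$ with $\Gamma$ equivariant. The conditional second moment of a reward is at least $g(-\|X\|)^2$. Hence
$$
\mathbb E_j\|\psi_j\|^2\ge b:=\mathbb E\Big[\|\Gamma\|^2\prod_{i\le3}g(-\|X_i\|)^2\Big].
$$
The number $b$ does not depend on $v$. It is positive because $g>0$ and because (6) rules out $\Gamma=0$ almost everywhere.

**Step 1: One-step inequalities.** Write $\tau=\tau_{j-1}$, $\eta=\eta_j$ and $\delta=\tau_j-\tau$. Take $j$ large enough that $\eta\le1$, so that the constants in this step do not depend on $\gamma$. Since
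$$
\tau_j=\frac{\tau+\eta\langle\psi_j,v^\star\rangle}{\sqrt{1+\eta^2\|\psi_j\|^2}},
$$
we have
$$
\Big|\delta-\eta\langle\psi_j,v^\star\rangle+\tfrac12\tau\eta^2\|\psi_j\|^2\Big|\le2\eta^3\|\psi_j\|^3 .
$$
Tangency gives $\langle\psi_j,v^\star\rangle^2\le(1-\tau^2)\|\psi_j\|^2$. Using (6) and $-\tau=1-(1+\tau)$, we obtain a constant $C_1$ such that
$$
\mathbb E_j\delta\ge\lambda\eta(1-\tau^2)+\tfrac b2\eta^2-C_1\eta^2(1+\tau)-C_1\eta^3,
\qquad
\mathbb E_j\delta^2\le C_1\{\eta^2(1-\tau^2)+\eta^4\}. \tag{16}
$$

Put $K=2C_1/\lambda$ and $f_B(\tau)=1/(1+\tau+B)$. Because $1+\tau_j+B\ge B$,
$$
f_B(\tau_j)\le f_B(\tau)-f_B(\tau)^2\,(\delta-\delta^2/B).
$$
For all large $j$ and every $B\ge K\eta$, (16) therefore gives
$$
\mathbb E_jf_B(\tau_j)\le f_B(\tau)-f_B(\tau)^2\Big\{\tfrac\lambda2\eta(1-\tau^2)+\tfrac b4\eta^2-C_1\eta^2(1+\tau)\Big\}. \tag{17}
$$

**Step 2: Convergence to $\pm v^\star$.** By (16), $\mathbb E_j\delta\ge\lambda\eta_j(1-\tau_{j-1}^2)-C\eta_j^2$. Thus $\tau_j+C\sum_{i\le j}\eta_i^2$ is a bounded submartingale from some deterministic index onward. It follows that $\tau_j$ converges and that $\sum_j\eta_j(1-\tau_{j-1}^2)<\infty$ almost surely. Since $\sum_j\eta_j=\infty$, the limit is $1$ or $-1$.

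**Step 3: Excluding $-v^\star$.** This is a nonconvergence statement of the kind proved by Pemantle [16]. We give a direct argument.

Let $r=b/(8C_1)$. For a large integer $J$, define
$$
G_J=\{1+\tau_j\le r\text{ for all }j\ge J,\ \text{and }\tau_j\to-1\},\qquad p=\mathbb P(G_J\mid\mathcal F_J).
$$
Take $B=K\eta_J$, let $N$ be the first $j\ge J$ with $1+\tau_j>r$, and put
$$
m_j=\mathbb E\big[Bf_B(\tau_j)\mathbf 1\{N>j\}\mid\mathcal F_J\big]\in[0,1].
$$
By (17) and Jensen's inequality,
$$
m_j\le m_{j-1}-\frac{b\eta_j^2}{8B}\,m_{j-1}^2 .
$$
On $G_J$ we have $Bf_B(\tau_j)\to1$. Fatou's lemma and the monotonicity of $m_j$ then give $m_j\ge p$ for all $j\ge J$. Summing the recursion and using $\sum_{j>J}\eta_j^2\ge\gamma\eta_J/2$ yields
$$
p\le1-\frac{b\gamma}{16K}\,p^2 .
$$
Hence $p\le p_0$ for a constant $p_0<1$ that does not depend on $J$.

The events $G_J$ increase, so $\mathbb P(G_J\mid\mathcal F_{J'})\le p_0$ for all $J'\ge J$. Lévy's zero–one law gives $\mathbb P(G_J)=0$. The union of these events is $\{\tau_j\to-1\}$, so $v_j\to v^\star$ almost surely.

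**Step 4: The rate.** Let $B_j=K\eta_j$ and
$$
V_j=\frac{1-\tau_j}{1+\tau_j+B_j}=(2+B_j)f_{B_j}(\tau_j)-1 .
$$
With $\mu=\min\{\lambda/2,\ b/(8K)\}$,
$$
\tfrac\lambda2\eta(1-\tau^2)+\tfrac b4\eta^2\ge\mu\eta(1-\tau)(1+\tau+B_j).
$$
Multiply (17) by $2+B_j$, and write $V=(1-\tau)/(1+\tau+B_j)$. This gives
$$
\mathbb E_jV_j\le(1-2\mu\eta_j+C_1\eta_j^2)\,V+C_1\eta_j^2 .
$$

Put $s=j+t_0$. Then $V\le(B_{j-1}/B_j)V_{j-1}=\frac{s}{s-1}V_{j-1}$. If $\gamma\ge\gamma_0:=2/\mu$, it follows that, for all large $j$,
$$
\mathbb EV_j\le\Big(1-\frac2s\Big)\mathbb EV_{j-1}+\frac{C_1\gamma^2}{s^2}.
$$
Each $V_j$ is bounded by $2/B_j$, so induction gives $\mathbb EV_j=O(1/j)$. Finally, $\|v_j-v^\star\|^2=2(1-\tau_j)\le2(2+B_j)V_j$, which proves $\mathbb E\|v_j-v^\star\|^2=O(1/j)$.

**Step 5: From direction error to regret.** As in [1], the one-round regret is quadratic in the error. If $v$ selects the worse arm at $X$, then $|X^\top v^\star|\le\|v-v^\star\|\,\|X\|$. The reward gap is then at most $\|v-v^\star\|$ times a fixed polynomial in $\|X\|$.

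The event of selecting the worse arm depends only on $X/\|X\|$, which is independent of $\|X\|$. Its probability is $\angle(v,v^\star)/\pi\le\|v-v^\star\|/2$. Therefore
$$
\mathbb E[R_n]\le C\sum_{0\le j\le n/3}\mathbb E\|v_j-v^\star\|^2 .
$$
By Step 3 and bounded convergence, this is $o(n)$ for every $\gamma>0$. By Step 4, it is $O(\log n)$ for $\gamma\ge\gamma_0$. ∎
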